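\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{$k$-Submodular Maximization without Pairwise Monotonicity:\\ The Optimal Ratio is $4^{-4/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give the first constant-factor approximation for maximizing a nonnegative function of $k$ disjoint sets that is submodular in every orthant, and we prove that the constant is optimal. Ward and \v{Z}ivn\'y obtained the ratio $1/(1+r)$ when the function is also $r$-wise monotone, and $1/(1+\sqrt{k/2})$ for $r=k$. We show that greedy assignment in random order, stopped after about $37\%$ of the elements, has ratio $4^{-4/3}\approx0.157$ for every $k$, with no monotonicity assumption. The same ratio is attainable under a matroid constraint. Conversely, any larger constant requires exponentially many value queries once $k$ is large, even for $r$-wise monotone functions with large $r$. The analysis gives robustness in the sense used by Nie, Aggarwal, and Quinn, so it also yields sublinear $4^{-4/3}$-regret under stochastic full-bandit feedback.
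\end{abstract}

\section{INTRODUCTION}

Many allocation problems ask for a subset of elements together with one of $k$ types for each chosen element. Sensors of several kinds are placed at locations, items are given to agents, and topics are seeded at users of a network. A common feature is diminishing returns: an assignment is worth less when more assignments have already been made. This property is called \emph{orthant submodularity}.

Suppose that a platform seeds $k$ campaigns and pays each user that it recruits. Its profit has diminishing returns. However, once a user's followers have been reached by others, recruiting that user loses money for \emph{every} campaign. The theory of $k$-submodular maximization excludes this situation. It requires \emph{pairwise monotonicity}, meaning that the marginal gains of any two types for one element have a nonnegative sum. Under that assumption, the ratio $1/2$ is attainable for every $k$ \cite{ITY}.

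Ward and \v{Z}ivn\'y \cite{WZ} studied what remains when the assumption is weakened to sums over $r$ types. They proved the ratio $1/(1+r)$, and the ratio $1/(1+\sqrt{k/2})$ when $r=k$. Both tend to zero. The hardness results inherited from $k$-submodular and matroid-constrained submodular maximization are all constants above $0.4$. To our knowledge, it has remained open whether a constant ratio is possible, either for $k$-wise monotone functions or under orthant submodularity alone.

We answer this question and determine the best constant. Throughout, let
\[
\beta=4^{-4/3}\approx0.1575,\qquad
\beta_k=c^{-c/(c-1)}\quad\text{with } c=4\left(1-\tfrac1k\right),\ k\ge2 .
\]
Thus $\beta_2=1/4$, $\beta_3\approx0.208$, $\beta_4\approx0.192$, and $\beta_k$ decreases to $\beta$.

\medskip\noindent{\bf Our Contributions:}
All results concern nonnegative orthant-submodular functions on $n$ elements.
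\begin{itemize}
\item Without constraints, we obtain the ratio $\beta$ for every $k$, using at most $nk+1$ queries.
\item Under a matroid constraint of rank $M$, we obtain the same ratio using at most $nkM+1$ queries.
\item For every $k\ge2$, exceeding $\beta_k$ by a constant requires exponentially many queries. Hence $\beta$ is the optimal ratio independent of $k$, and $1/4$ is the optimal unconstrained ratio for $k=2$.
\item For $r$-wise monotone functions, the optimal ratio lies between $\beta$ and $\beta+O(r^{-1/3})$, for all $k\ge r$.
\item Both algorithms tolerate oracle errors. They give $\tilde{\mathcal O}(T^{2/3})$ $\beta$-regret over a horizon $T$ with full-bandit feedback.
\end{itemize}

Greedy algorithms in this area are analyzed through a \emph{hybrid} solution, which follows the algorithm on processed elements and an optimum elsewhere. Pairwise monotonicity limits the damage that a greedy choice does to the hybrid. Nie, Aggarwal, and Quinn \cite{NAQ} observed that this argument survives when monotonicity holds only up to an error term, as it does for a noisy oracle. Our analysis also has an error term, but our error comes from the function itself, and for a single element it can be as large as the value of the hybrid. To control it, we leave a random half of the unprocessed elements empty in the hybrid. Nonnegativity then bounds the \emph{total} damage that the empty elements can cause. A random one of them therefore causes only a small relative loss. Our hard instances are designed so that, as $k$ grows, every inequality in this analysis becomes tight.

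\begin{remark}
The ratio $\beta$ exceeds $1/(1+r)$ for $r\ge6$ and exceeds $1/(1+\sqrt{k/2})$ for $k\ge58$. Our bounds determine the optimal ratio when $k$ and $r$ are unrestricted. For each fixed $k\ge3$, they leave a gap of at most $1/(2k)$ for orthant-submodular functions.
\end{remark}

\begin{table}[h]
\centering\small
\caption{Ratios for nonnegative orthant-submodular maximization. The upper bounds apply to algorithms with subexponentially many queries. The entry $1/(2k)$ is the elementary bound in Corollary~\ref{cor:threshold}.}
\medskip
\begin{tabular}{llc|ccc}
\toprule
Monotonicity & Constraint & Earlier ratio & Our ratio & Our upper bound & Our $\beta$-regret\\
\midrule
$r$-wise & None & $\frac1{1+r}$ \cite{WZ} & $\beta$ & $\beta+O(r^{-1/3})$ & $\tilde{\mathcal O}(nk^{1/3}T^{2/3})$\\[2pt]
$k$-wise & None & $\frac1{1+\sqrt{k/2}}$ \cite{WZ} & $\beta$ & $\beta+O(k^{-1/3})$ & $\tilde{\mathcal O}(nk^{1/3}T^{2/3})$\\[4pt]
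None & None & $\frac1{2k}$ & $\beta$ & $\beta_k\le\beta+\frac1{2k}$ & $\tilde{\mathcal O}(nk^{1/3}T^{2/3})$\\[2pt]
None & Matroid & -- & $\beta$ & $\beta_k\le\beta+\frac1{2k}$ & $\tilde{\mathcal O}(n^{1/3}k^{1/3}MT^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Related works:}

\paragraph{$k$-submodular maximization}
The hybrid argument comes from the double greedy algorithm \cite{BFNS15} and was carried over to $k$ types in \cite{WZ,ITY}. Iwata, Tanigawa, and Yoshida \cite{ITY} obtained $1/2$ in general and $k/(2k-1)$ for monotone functions, and Oshima \cite{Oshima} improved the former for $k\ge3$. Chen \cite{Chen} proved that $k/(2k-1)$ is optimal. Aggarwal \cite{Aggarwal} attained it, up to an arbitrarily small loss, for non-monotone functions with $k\ge5$. For support constraints, see the recent random greedy algorithms of \cite{CCG} and the $0.48$-approximation of \cite{WWY}. All these guarantees for $k$-submodular functions use pairwise monotonicity.

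\paragraph{Submodular maximization}
An assignment is an independent set of a partition matroid on $V\times[k]$. If the objective is given as a nonnegative submodular function on \emph{all} subsets of $V\times[k]$, the ratio $0.401$ is attainable \cite{BF}. Such an extension need not exist \cite{ITY}, and the usual analyses rely on sets that give one element two types. Our algorithms are early-stopped versions of the residual random greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS14}. Using randomness and nonnegativity to limit losses is also an idea from \cite{FMV,BFNS14}. The new parts here are a hybrid that stays within valid assignments, the optimal stopping time, and the matching instances. Hiding a random optimum from the oracle follows \cite{FMV,Vondrak,ITY}.

\section{BACKGROUND}

\subsection{Orthant-Submodular Functions}

Let $V$ be a set of $n\ge1$ elements. An \emph{assignment} is a vector $\bx\in\{0,1,\dots,k\}^V$, where type $0$ means unassigned. Its support is $\supp(\bx)=\{e:\bx(e)\ne0\}$. We write $\bx\preceq\by$ if $\by$ agrees with $\bx$ on $\supp(\bx)$. For $A\subseteq V$, the assignment $\bx_A$ agrees with $\bx$ on $A$ and is $0$ elsewhere. The symbol $(e,i)$ denotes the assignment that gives type $i$ to $e$ and $0$ to all other elements. We add assignments only when their supports are disjoint. For $e\notin\supp(\bx)$, put
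\[
\Delta_{e,i}f(\bx)=f(\bx+(e,i))-f(\bx),\qquad\text{so that }\Delta_{e,0}f(\bx)=0 .
\]

\begin{definition}[\cite{WZ}]
A function $f$ is \emph{orthant submodular} if $\Delta_{e,i}f(\bx)\ge\Delta_{e,i}f(\by)$ whenever $\bx\preceq\by$, $e\notin\supp(\by)$, and $i\in[k]$. It is \emph{$r$-wise monotone} if $\sum_{i\in I}\Delta_{e,i}f(\bx)\ge0$ for all $\bx$, all $e\notin\supp(\bx)$, and all $I\subseteq[k]$ of size $r$.
\end{definition}

The $k$-submodular functions are exactly the orthant-submodular functions that are $2$-wise monotone \cite{WZ}. If $f$ is orthant submodular, then for any $\bx$ and $\bz$ the set function $A\mapsto f(\bx+\bz_A)$ is submodular on $V\setminus\supp(\bx)$.

\paragraph{Matroids}
Given a matroid $\mathcal M$ on $V$ of rank $M\ge1$, an assignment is \emph{feasible} if its support is independent. For an independent set $S$, the bases of the contraction $\mathcal M/S$ are the sets $B\subseteq V\setminus S$ for which $S\cup B$ is a base of $\mathcal M$.

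\begin{theorem}[Brualdi \cite{Brualdi}]\label{thm:exchange}
For any bases $B,O$ of a matroid, there is a bijection $\pi:B\to O$, equal to the identity on $B\cap O$, such that $(O\setminus\{\pi(e)\})\cup\{e\}$ is a base for every $e\in B$.
\end{theorem}

\subsection{CMAB}

In the stochastic combinatorial multi-armed bandit (CMAB) problem, a learner plays a feasible assignment in each of $T$ rounds. It observes only a reward in $[0,1]$, drawn independently from a distribution that depends on the assignment $\bx$ played and has mean $f(\bx)$. Its expected \emph{$\alpha$-regret} is $\alpha Tf(\bo)$ minus its expected total reward, where $\bo$ is a best feasible assignment.

\subsection{Problem Statement}

We are given a value oracle for a nonnegative orthant-submodular function $f$. An algorithm has \emph{ratio} $\alpha$ if its feasible output $\bx$ satisfies $\E[f(\bx)]\ge\alpha f(\bo)$ on every instance. We seek the largest ratio attainable with polynomially many queries in $n$ and $k$.

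\subsection{Offline-to-Online Framework}

We state our guarantees in the form used in \cite{NAQ}. The case $\varepsilon=0$ is the ordinary approximation guarantee.

\begin{definition}[\cite{Nie23,NAQ}]
An algorithm is an \emph{$(\alpha,\delta,N)$-robust approximation} if the following holds for every $\varepsilon\ge0$. Given an oracle for any $\hat f$ with $|\hat f-f|\le\varepsilon$ on feasible assignments, it makes at most $N$ queries, all feasible, and returns a feasible $\bx$ with $\E[f(\bx)]\ge\alpha f(\bo)-\delta\varepsilon$.
\end{definition}

The C-ETC algorithm answers each query with an empirical mean of rewards, and then plays the output for the remaining rounds.

\begin{theorem}[\cite{Nie23}, as stated in \cite{NAQ}]\label{thm:cetc}
If $T\ge\max\{N,2\sqrt2N/\delta\}$, then C-ETC with an $(\alpha,\delta,N)$-robust approximation has expected $\alpha$-regret $\mathcal O(\delta^{2/3}N^{1/3}T^{2/3}\log(T)^{1/3})$.
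\end{theorem}

\section{Orthant-Submodular Functions without Constraints}

\subsection{Algorithm}

The following inequality takes the place of pairwise monotonicity. It sums over elements, where pairwise monotonicity sums over types, and it has the error term $f(\bw)$.

\begin{proposition}\label{prop:relaxed}
Let $f$ be nonnegative and orthant submodular. For all assignments $\bw,\bz$ and all $R\subseteq V\setminus\supp(\bw)$,
\[
\sum_{e\in R}\Delta_{e,\bz(e)}f(\bw)\ge-f(\bw).
\]
\end{proposition}

\begin{proof}
By submodularity, the sum is at least $f(\bw+\bz_R)-f(\bw)$. Moreover, $f(\bw+\bz_R)\ge0$.
\end{proof}

The average error per element is small while many elements are unassigned. Algorithm~\ref{alg:free} therefore picks elements at random and stops early. Its stopping parameter is
\[
p=1-4^{-1/3}\approx0.370 .
\]
All ties are broken by a fixed rule.

\begin{algorithm}[h]
\caption{Early-stopped greedy in random order}\label{alg:free}
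\begin{algorithmic}[1]
\STATE Set $\bx\gets\mathbf 0$ and $U\gets V$. Draw $J\sim\mathrm{Binomial}(n,p)$.
\FOR{$j=1,\dots,J$}
\STATE Choose $e\in U$ uniformly at random.
\STATE Choose $i\in\argmax_{i\in\{0,1,\dots,k\}}\hat f(\bx+(e,i))$.
\STATE Set $\bx\gets\bx+(e,i)$ and $U\gets U\setminus\{e\}$.
\ENDFOR
\STATE \textbf{Return} $\bx$.
\end{algorithmic}
\end{algorithm}

\subsection{Robustness}

For the analysis, let the loop run for all $n$ iterations. Let $\bx^{(j)}$ and $U^{(j)}$ be its state after $j$ iterations. The output is $\bx^{(J)}$, where $J$ is independent of this run. For $j+\ell\le n$, define
\begin{equation}\label{eq:phi}
\varphi(j,\ell)=\E\big[f(\bx^{(j)}+\bo_L)\big],
\end{equation}
where, given the first $j$ iterations, $L$ is a uniformly random $\ell$-element subset of $U^{(j)}$. The hybrid of \cite{ITY,NAQ} is the case $\ell=n-j$. We will use $\ell$ close to $(n-j)/2$.

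The next lemma turns inequalities for one iteration into an approximation guarantee. It plays the role of Lemma~3.2 of \cite{NAQ}.

\begin{lemma}\label{lem:main}
Let $M\ge1$ and $d\ge0$. Suppose that numbers $\varphi(j,\ell)\ge0$, given for integers $j,\ell\ge0$ with $j+\ell\le M$, satisfy the following.
\begin{itemize}
\item[\textup{(H1)}] For every $j$, the sequence $\ell\mapsto\varphi(j,\ell)$ is concave.
\item[\textup{(H2)}] If $j+\ell<M$, then $(M-j-\ell)\big(\varphi(j+1,\ell)-\varphi(j,\ell)\big)\ge-\varphi(j,\ell)$.
\item[\textup{(H3)}] If $j<M$, then $\varphi(j+1,0)\ge\varphi(j,1)-d$.
\end{itemize}
Then, for $J\sim\mathrm{Binomial}(M,p)$,
\[
\E[\varphi(J,0)]\ge\beta\,\varphi(0,M)-pMd .
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:free}
For nonnegative orthant-submodular functions, Algorithm~\ref{alg:free} is a $(\beta,n,nk+1)$-robust approximation.
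\end{proposition}

\begin{proof}
After the query $\hat f(\mathbf 0)$, the value of the current assignment is always known. Each iteration thus needs $k$ new queries. We verify (H1)--(H3) for \eqref{eq:phi}, with $M=n$ and $d=2\varepsilon$.

Condition on the first $j$ iterations, and write $\bx=\bx^{(j)}$ and $U=U^{(j)}$. For $e\in U$, let $\bz(e)$ be the type that the algorithm would give to $e$ if it chose $e$ next. The conditioning determines $\bz$. The three conditions are linear inequalities, so it suffices to prove them for the conditional expectations.

\textbf{(H1).} Let $e_1,e_2,\dots$ be a uniformly random ordering of $U$, and consider the submodular function $A\mapsto f(\bx+\bo_A)$. The increment from $\ell+1$ to $\ell+2$ is the expected marginal gain of $e_{\ell+2}$ with respect to $\{e_1,\dots,e_{\ell+1}\}$. This is at most its expected marginal gain with respect to $\{e_1,\dots,e_\ell\}$. By symmetry, the latter is the increment from $\ell$ to $\ell+1$.

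\textbf{(H2).} In $\varphi(j+1,\ell)$, we choose $e\in U$ uniformly and then choose a uniform $\ell$-subset $L$ of $U\setminus\{e\}$. Equivalently, we first choose a uniform $\ell$-subset $L$ of $U$ and then choose $e$ uniformly in $R=U\setminus L$. Fix $L$ and put $\bw=\bx+\bo_L$. The new hybrid is $\bw+(e,\bz(e))$, and $|R|=n-j-\ell$. Proposition~\ref{prop:relaxed} gives
\[
(n-j-\ell)\,\E_e\big[f(\bw+(e,\bz(e)))-f(\bw)\big]\ge-f(\bw).
\]
Averaging over $L$ proves (H2).

\textbf{(H3).} For every $e\in U$, the greedy rule and the error bound give
\[
f(\bx+(e,\bz(e)))\ge\hat f(\bx+(e,\bo(e)))-\varepsilon\ge f(\bx+(e,\bo(e)))-2\varepsilon .
\]
Averaging over $e\in U$ proves (H3).

Finally, $\varphi(0,n)=f(\bo)$ and $2p<1$. Lemma~\ref{lem:main} gives $\E[f(\bx^{(J)})]\ge\beta f(\bo)-n\varepsilon$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:free} never revisits a decision or queries an element before choosing it. It can therefore run online when $n$ is known and the elements arrive in random order.
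\end{remark}

\subsection{Regret Bound}

Theorem~\ref{thm:cetc} and Proposition~\ref{prop:free} give the following.

\begin{corollary}
For unconstrained CMAB with an orthant-submodular expected reward and $T\ge3(nk+1)$, C-ETC with Algorithm~\ref{alg:free} has expected $\beta$-regret $\mathcal O(nk^{1/3}T^{2/3}\log(T)^{1/3})$.
\end{corollary}

\section{Orthant-Submodular Functions with Matroid Constraints}

Under a matroid constraint, we draw the next element from a maximum-weight base of the residual matroid, as in \cite{BFNS14}. An element that receives type $0$ still counts as used.

\begin{algorithm}[h]
\caption{Early-stopped residual random greedy}\label{alg:matroid}
\begin{algorithmic}[1]
\STATE Set $\bx\gets\mathbf 0$ and $S\gets\emptyset$. Draw $J\sim\mathrm{Binomial}(M,p)$.
\FOR{$j=1,\dots,J$}
\STATE For each $e\notin S$ with $S\cup\{e\}$ independent, choose $\bz(e)\in\argmax_{i\in\{0,\dots,k\}}\hat f(\bx+(e,i))$.
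\STATE Find a base $B$ of $\mathcal M/S$ maximizing $\sum_{e\in B}\hat f(\bx+(e,\bz(e)))$.
\STATE Choose $e\in B$ uniformly. Set $\bx\gets\bx+(e,\bz(e))$ and $S\gets S\cup\{e\}$.
\ENDFOR
\STATE \textbf{Return} $\bx$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:matroid}
For nonnegative orthant-submodular functions under a matroid constraint of rank $M$, Algorithm~\ref{alg:matroid} is a $(\beta,M,nkM+1)$-robust approximation.
\end{proposition}

\begin{proof}
The set $S$ is always independent and contains $\supp(\bx)$. Hence the output and all queries are feasible. Each iteration makes at most $nk$ new queries.

Let the loop run for $M$ iterations, with states $\bx^{(j)}$ and $S^{(j)}$. We maintain a base $O^{(j)}$ of $\mathcal M/S^{(j)}$. Let $O^{(0)}$ be a base of $\mathcal M$ containing $\supp(\bo)$. In iteration $j+1$, before $e$ is drawn, fix a bijection $\pi:B\to O^{(j)}$ as in Theorem~\ref{thm:exchange}. Then set $O^{(j+1)}=O^{(j)}\setminus\{\pi(e)\}$. By the exchange property, this is a base of $\mathcal M/S^{(j+1)}$.

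Define $\varphi$ by \eqref{eq:phi}, with $L$ now a uniform $\ell$-subset of $O^{(j)}$. Then $\varphi(0,M)=f(\bo)$. Condition on the first $j$ iterations, and write $\bx=\bx^{(j)}$ and $O=O^{(j)}$. Condition (H1) follows as before, with $O$ in place of $U$.

\textbf{(H2).} The element $\pi(e)$ is uniform in $O$. So we may first choose a uniform $\ell$-subset $L$ of $O$, and then choose $e$ uniformly in $R=\pi^{-1}(O\setminus L)$. We have $|R|=M-j-\ell$. The sets $R$ and $L$ are disjoint: an element $e$ of both would lie in $B\cap O$, so $\pi(e)=e\in L$, contrary to $e\in R$. Since $R$ is also disjoint from $S^{(j)}$, it avoids the support of $\bw=\bx+\bo_L$. Applying Proposition~\ref{prop:relaxed} and averaging over $L$ proves (H2).

\textbf{(H3).} Both $B$ and $O$ are bases of $\mathcal M/S^{(j)}$, so Lines 3 and 4 give
\[
\sum_{e\in B}\hat f(\bx+(e,\bz(e)))\ge\sum_{e\in O}\hat f(\bx+(e,\bz(e)))\ge\sum_{e\in O}\hat f(\bx+(e,\bo(e))).
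\]
All these assignments are feasible. Dividing by $M-j$ and replacing $\hat f$ by $f$ proves (H3) with $d=2\varepsilon$.

Lemma~\ref{lem:main} now gives $\E[f(\bx^{(J)})]\ge\beta f(\bo)-M\varepsilon$.
\end{proof}

\begin{corollary}
For CMAB with an orthant-submodular expected reward, a matroid constraint of rank $M$, and $T\ge3(nkM+1)$, C-ETC with Algorithm~\ref{alg:matroid} has expected $\beta$-regret $\mathcal O(n^{1/3}k^{1/3}MT^{2/3}\log(T)^{1/3})$.
\end{corollary}

\section{Hardness for Orthant-Submodular Functions}

\subsection{Construction}

Fix $k\ge2$, and put $\kappa=1/k$ and $c=4(1-\kappa)\in[2,4)$. For $\tau\le1$, let
\[
h(\tau)=\frac{(1-\tau)-(1-\tau)^c}{c-1}.
\]
Its derivatives are
\begin{equation}\label{eq:h}
h'(\tau)=\frac{c(1-\tau)^{c-1}-1}{c-1},\qquad h''(\tau)=-c(1-\tau)^{c-2}.
\end{equation}
Thus $h$ is concave, and it is nonnegative on $[0,1]$. Its maximum is attained when $(1-\tau)^{c-1}=1/c$ and equals $\beta_k$.

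Each element will have one hidden good type. The value of an assignment will depend on the fractions of elements with good and bad types, through a function $F(g,b)$ on
\[
\Omega=\{(g,b)\in\mathbb R^2: b\ge0,\ g+b<1\}.
\]
We allow $g<0$. Define the affine coordinates
\begin{equation}\label{eq:coords}
\tau=\frac b{1-\kappa},\qquad m=1-\tau,\qquad s=g-\kappa\tau .
\end{equation}
Here $s$ measures the excess of good types over random guessing. Note that $m-s=1-g-b>0$. Set
\begin{equation}\label{eq:F}
F(g,b)=
\begin{cases}
h(g+b) & \text{if } s\le0,\\
h(\tau)+s\,h'(\tau) & \text{if } 0\le s\le m/2,\\
(1-g-b)\,q(g) & \text{if } s\ge m/2,
\end{cases}
\end{equation}
where
\[
q(g)=
\begin{cases}
\dfrac{1+(c-2)\mu^{c-1}}{c-1},\quad \mu=\dfrac{g-\kappa}{1/2-\kappa}, & \text{if }\kappa<g\le\frac12,\\[10pt]
\dfrac g{1-g} & \text{if }\frac12\le g<1 .
\end{cases}
\]
For $k=2$, only the second branch of $q$ occurs.

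\begin{lemma}\label{lem:F}
The function $F$ is well defined and continuously differentiable on $\Omega$. Both partial derivatives are nonincreasing in both variables. Moreover, let $0<\eta\le1/4$. At all points of $\Omega$ with $g\ge-\eta$ and $g+b\le1-\eta$, we have $F\ge-2\eta$, and both partial derivatives are at least $-1/\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:F}.

\subsection{Query Bound}

\begin{theorem}\label{thm:hard}
Let $k\ge2$ and $0<\eta\le1/4$. Consider any randomized algorithm for the unconstrained problem that makes at most $\eta e^{\eta^2n/2}-1$ exact value queries. There is a nonnegative orthant-submodular function $f$ on $n$ elements, with $\max f\ge1$, for which its output satisfies $\E[f(\bx)]\le(\beta_k+3\eta)\max f$.
\end{theorem}

\begin{proof}
Write $|\bx|=|\supp(\bx)|$. For $\bo\in[k]^V$, let $G(\bx)=|\{e:\bx(e)=\bo(e)\}|$. Define
\[
f_{\bo}(\bx)=F\left(\frac{G(\bx)}n-\eta,\ \frac{|\bx|-G(\bx)}n\right)+2\eta,
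\qquad
f_*(\bx)=h\left(\frac{|\bx|}n-\eta\right)+2\eta .
\]

\textbf{Validity.} The arguments of $F$ satisfy the conditions in Lemma~\ref{lem:F}, so $f_{\bo}\ge0$. Each marginal gain of $f_{\bo}$ is the integral of one partial derivative of $F$ over a segment of length $1/n$. Passing from $\bx$ to $\by\succeq\bx$ decreases neither argument. Hence $f_{\bo}$ is orthant submodular. The function $f_*$ is also nonnegative and orthant submodular, since $h$ is concave and $h(\tau)\ge-2\eta$ on $[-\eta,1]$ by \eqref{eq:hlow}. Further,
\[
f_{\bo}(\bo)=\eta\,q(1-\eta)+2\eta=1+\eta,\qquad \max f_*\le\beta_k+2\eta .
\]

\textbf{Hiding the optimum.} At the arguments used in $f_{\bo}(\bx)$, the coordinate $s$ equals
\[
\frac{G(\bx)-\kappa|\bx|}{(1-\kappa)n}-\eta .
\]
Since $1-\kappa\ge1/2$, we have $f_{\bo}(\bx)=f_*(\bx)$ whenever $G(\bx)-\kappa|\bx|\le\eta n/2$. Now choose $\bo$ uniformly from $[k]^V$. For fixed $\bx$, the variable $G(\bx)$ is $\mathrm{Binomial}(|\bx|,\kappa)$. Hoeffding's inequality gives
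\begin{equation}\label{eq:hoeffding}
\Pr[f_{\bo}(\bx)\ne f_*(\bx)]\le e^{-\eta^2n/2}.
\end{equation}

\textbf{The ratio.} Fix the random bits of the algorithm and run it on $f_*$. Its queries and its output form a list of at most $\eta e^{\eta^2n/2}$ assignments that does not depend on $\bo$. By \eqref{eq:hoeffding}, with probability at least $1-\eta$ the two functions agree on the whole list. In that event the run on $f_{\bo}$ is identical, and the output has value at most $\beta_k+2\eta$. Since $\max f_{\bo}\ge1$, averaging over $\bo$ and the random bits gives
\[
\E\left[\frac{f_{\bo}(\bx)}{\max f_{\bo}}\right]\le\beta_k+2\eta+\eta .
\]
Some fixed $\bo$ satisfies the same bound.
\end{proof}

Let $\alpha_k^*$ be the supremum of the ratios attainable with polynomially many queries for the unconstrained problem with $k$ types.

\begin{corollary}\label{cor:threshold}
For every $k\ge2$,
\[
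\max\left\{\beta,\frac1{2k}\right\}\le\alpha_k^*\le\beta_k\le\beta+\frac1{2k}.
\]
In particular, $\alpha_2^*=1/4$. The best ratio valid for all $k$ is exactly $4^{-4/3}$, both without constraints and under matroid constraints.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:free} and Theorem~\ref{thm:hard} give $\beta\le\alpha_k^*\le\beta_k$.

For the bound $1/(2k)$, split an optimum $\bo$ into its $k$ single-type parts. By submodularity and nonnegativity, one part has value at least $f(\bo)/k$. The restriction of $f$ to one type is a nonnegative submodular set function, for which randomized double greedy has ratio $1/2$ \cite{BFNS15}. Run it for each type and keep the best result.

For the last inequality, let $\gamma(c)=c^{-c/(c-1)}$. On $[2,4]$,
\[
-\frac{\gamma'(c)}{\gamma(c)}=\frac{c-1-\ln c}{(c-1)^2}\in\left[0,\tfrac12\right].
\]
So $\gamma\le\gamma(2)=1/4$ and $|\gamma'|\le1/8$. It follows that $\beta_k-\beta=\gamma(4-4/k)-\gamma(4)\le1/(2k)$.

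The statement for matroids follows from Proposition~\ref{prop:matroid}, because the unconstrained problem is the case of the free matroid.
\end{proof}

\section{Hardness for $r$-wise Monotone Functions}

We now return to the classes of Ward and \v{Z}ivn\'y. The negative marginal gains of our instances are bounded. Adding many types with a small positive gain therefore restores $r$-wise monotonicity at little cost.

\begin{theorem}\label{thm:rwise}
Let $0<\eta\le1/4$ and $k\ge r\ge2\eta^{-3}$. An algorithm that makes at most $\eta e^{\eta^2n/2}-1$ queries has ratio at most $\beta+5\eta$ on nonnegative, orthant-submodular, $r$-wise monotone functions with $k$ types.
\end{theorem}

\begin{proof}
Let $K=\lceil1/\eta\rceil$. Then $4\le K\le5/(4\eta)$, and
\begin{equation}\label{eq:rK}
r-K\ge\tfrac54\eta^{-3}\ge K\eta^{-2}.
\end{equation}
Take the functions $f_{\bo}$ and $f_*$ from the proof of Theorem~\ref{thm:hard}, with $K$ types. For an assignment $\bx$ with $k$ types, let $\bx'$ result from replacing every type larger than $K$ by $0$. For $f\in\{f_{\bo},f_*\}$, define
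\[
\tilde f(\bx)=f(\bx')+\frac\eta n\,\big|\{e:\bx(e)>K\}\big| .
\]
This function is nonnegative. A type $i>K$ has constant marginal gain $\eta/n$. A type $i\le K$ has marginal gain $\Delta_{e,i}f(\bx')$, which is at least $-1/(\eta n)$ by Lemma~\ref{lem:F} and \eqref{eq:h}. Since $\bx\preceq\by$ implies $\bx'\preceq\by'$, the function $\tilde f$ is orthant submodular. By \eqref{eq:rK}, the gains of any $r$ distinct types sum to at least
\[
\frac{(r-K)\eta}n-\frac K{\eta n}\ge0 .
\]
Hence $\tilde f$ is $r$-wise monotone.

We have $\max\tilde f_{\bo}\ge1$ and $\max\tilde f_*\le\beta_K+3\eta$. Inequality \eqref{eq:hoeffding} holds for the new pair as well. The last step of the proof of Theorem~\ref{thm:hard} then bounds the ratio by
\[
\beta_K+4\eta\le\beta+\frac1{2K}+4\eta\le\beta+5\eta .\qedhere
\]
\end{proof}

Taking $\eta=(2/r)^{1/3}$ and using Proposition~\ref{prop:free} gives the following.

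\begin{corollary}
For $k\ge r\ge128$, the optimal ratio for nonnegative, orthant-submodular, $r$-wise monotone functions lies between $\beta$ and $\beta+5(2/r)^{1/3}$. In particular, it tends to $4^{-4/3}$ as $r\to\infty$, uniformly in $k\ge r$.
\end{corollary}

\section{Conclusion}

Orthant submodularity and nonnegativity suffice for a constant approximation ratio, and the best constant is $4^{-4/3}$. An early-stopped greedy algorithm attains it, also under a matroid constraint, and is robust enough for full-bandit learning. The advantage of $r$-wise monotonicity vanishes as $r$ grows. The exact ratios for fixed $k\ge3$ or fixed $r\ge3$ remain open. In particular, we do not know whether $\beta_k$ is attainable for $k\ge3$.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: Averaging.} For $t,s\ge0$ with $t+s\le1$, define
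\[
P^M_{j,\ell}(t,s)=\frac{M!}{j!\,\ell!\,(M-j-\ell)!}\,t^js^\ell(1-t-s)^{M-j-\ell},
\qquad
\Phi(t,s)=\sum_{j+\ell\le M}P^M_{j,\ell}(t,s)\,\varphi(j,\ell).
\]
Then $\Phi\ge0$, $\Phi(0,1)=\varphi(0,M)$, and $\Phi(p,0)=\E[\varphi(J,0)]$. Differentiating and collecting terms gives
\begin{align*}
\partial_t\Phi&=M\sum_{j+\ell<M}P^{M-1}_{j,\ell}\,\big(\varphi(j+1,\ell)-\varphi(j,\ell)\big),\\
\partial_s\Phi&=M\sum_{j+\ell<M}P^{M-1}_{j,\ell}\,\big(\varphi(j,\ell+1)-\varphi(j,\ell)\big).
\end{align*}
Applying the second formula twice expresses $\partial_s^2\Phi$ as a nonnegative combination of second differences in $\ell$. (It is zero if $M=1$.) By (H1), $\Phi$ is concave in $s$.

Next, $(1-t-s)MP^{M-1}_{j,\ell}=(M-j-\ell)P^M_{j,\ell}$. So (H2) and $\varphi\ge0$ imply
\begin{equation}\label{eq:loss}
(1-t-s)\,\partial_t\Phi\ge-\sum_{j+\ell<M}P^M_{j,\ell}\,\varphi(j,\ell)\ge-\Phi .
\end{equation}
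At $s=0$, only the terms with $\ell=0$ remain, and their weights $P^{M-1}_{j,0}$ sum to one. So (H3) implies
\begin{equation}\label{eq:gain}
\partial_t\Phi(t,0)\ge\partial_s\Phi(t,0)-Md .
\end{equation}

\textbf{Step 2: Two differential inequalities.} For $0\le t\le p$, put
\[
m=1-t,\qquad u(t)=\Phi(t,m/2),\qquad v(t)=\Phi(t,0).
\]
Here $u$ is the value of the half-filled hybrid and $v$ is the value of the algorithm. Concavity in $s$ gives
\[
\partial_s\Phi(t,m/2)\le\frac{2(u-v)}m\le\partial_s\Phi(t,0).
\]
Combining this with \eqref{eq:loss} and \eqref{eq:gain}, we obtain
\begin{align}
u'&=\partial_t\Phi(t,m/2)-\tfrac12\,\partial_s\Phi(t,m/2)\ge-\frac{2u}m-\frac{u-v}m=\frac{v-3u}m,\label{eq:u}\\
v'&\ge\frac{2(u-v)}m-Md.\label{eq:v}
\end{align}

\textbf{Step 3: A potential.} Let $\Psi=w_1u+w_2v$, where
\[
w_1(t)=\frac8m-\frac2{m^4},\qquad w_2(t)=\frac8m+\frac1{m^4}.
\]
On $[0,p]$ we have $m^3\ge1/4$, so both weights are nonnegative. Since $m'=-1$,
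\begin{align*}
w_1'+\frac{-3w_1+2w_2}m&=\frac{8-24+16}{m^2}+\frac{-8+6+2}{m^5}=0,\\
w_2'+\frac{w_1-2w_2}m&=\frac{8+8-16}{m^2}+\frac{4-2-2}{m^5}=0 .
\end{align*}
These are the coefficients of $u$ and $v$ when \eqref{eq:u} and \eqref{eq:v} are substituted into $\Psi'$. As $w_2$ is increasing, it follows that
\[
\Psi'(t)\ge-Md\,w_2(t)\ge-Md\,w_2(p).
\]
At $t=0$, concavity and nonnegativity give $u(0)\ge\Phi(0,1)/2$. Thus $\Psi(0)=6u(0)+9v(0)\ge3\varphi(0,M)$. At $t=p$, we have $m^3=1/4$, so $w_1(p)=0$ and $w_2(p)=12\cdot4^{1/3}$. Integrating over $[0,p]$ and dividing by $w_2(p)$ yields
\[
v(p)\ge\frac{3\varphi(0,M)}{12\cdot4^{1/3}}-pMd=\beta\,\varphi(0,M)-pMd .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}\label{app:F}

\begin{proof}
We use the coordinates \eqref{eq:coords} and the identities
\[
\frac c{1-\kappa}=4,\qquad c-2=4\left(\tfrac12-\kappa\right),\qquad c-4\kappa=2(c-2).
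\]
Subscripts on $F$ denote partial derivatives. We first treat the three regions of \eqref{eq:F} separately.

\textbf{Case 1: $s\le0$.} Here $F_g=F_b=h'(g+b)$. All second derivatives equal $h''(g+b)\le0$.

\textbf{Case 2: $0\le s\le m/2$.} Since $m>s$ and $b\ge0$, we have $0<m\le1$. By \eqref{eq:h},
\begin{equation}\label{eq:grad2}
F_g=h'(\tau),\qquad
F_b=\frac{h'(\tau)+s\,h''(\tau)-\kappa h'(\tau)}{1-\kappa}=h'(\tau)-4s\,m^{c-2}.
\end{equation}
Therefore $F_{gg}=0$ and $F_{gb}=-4m^{c-2}\le0$. Also,
\[
F_{bb}=\frac{(4\kappa-c)m^{c-2}+4(c-2)s\,m^{c-3}}{1-\kappa}
=-\frac{2(c-2)}{1-\kappa}\,m^{c-3}(m-2s)\le0 .
\]

\textbf{Case 3: $s\ge m/2$.} Since $m>s$, both $m$ and $s$ are positive. So this region does not meet that of Case~1. Moreover,
\begin{equation}\label{eq:g}
g=\kappa(1-m)+s\ge\kappa+\left(\tfrac12-\kappa\right)m,
\end{equation}
with equality exactly when $s=m/2$. Hence $\kappa<g<1$ if $k\ge3$, and $1/2\le g<1$ if $k=2$. Thus $q(g)$ is defined.

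On the first branch of $q$, we have $q'=4\mu^{c-2}$ and $q''=16\mu^{c-3}$. On the second, $q'=(1-g)^{-2}$ and $q''=2(1-g)^{-3}$. Both branches give $q(1/2)=1$ and $q'(1/2)=4$. So $q$ is positive, increasing, and continuously differentiable. Now
\begin{equation}\label{eq:grad3}
F_g=-q+(1-g-b)q',\qquad F_b=-q .
\end{equation}
It follows that $F_{bb}=0$, $F_{gb}=-q'\le0$, and $F_{gg}=-2q'+(1-g-b)q''$. On the second branch, $F_{gg}=-2b/(1-g)^3\le0$. On the first branch,
\[
F_{gg}=8\mu^{c-3}\big(2(m-s)-\mu\big)\le0,
\]
because $2(m-s)\le m\le\mu$ by \eqref{eq:g}.

\textbf{Boundaries.} If $s=0$, then $g+b=\tau$. Cases 1 and 2 both give the value $h(\tau)$ and the gradient $(h'(\tau),h'(\tau))$.

If $s=m/2$, then $1-g-b=m/2$, and
\[
q(g)=\frac{1+(c-2)m^{c-1}}{c-1},\qquad q'(g)=4m^{c-2}.
\]
For $k\ge3$, this holds because $\mu=m$. For $k=2$, it holds because $g=1/2$ and $c=2$. Substituting the formulas for $h$ and $h'$ gives
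\[
h(\tau)+\frac m2\,h'(\tau)=\frac m2\,q(g),\qquad h'(\tau)=2m^{c-1}-q(g).
\]
The first identity shows that the values in Cases 2 and 3 agree. The second shows that \eqref{eq:grad2} and \eqref{eq:grad3} agree.

Thus $F$ is well defined and continuously differentiable. Any axis-parallel segment in $\Omega$ splits into finitely many segments, on each of which one smooth formula applies. All second derivatives of these formulas are nonpositive there. So $F_g$ and $F_b$ are nonincreasing in both variables.

\textbf{Lower bounds.} By the mean value theorem,
\[
-h(-\eta)=(1+\eta)\,\frac{(1+\eta)^{c-1}-1}{c-1}\le\eta(1+\eta)^{c-1}\le\eta\left(\tfrac54\right)^3\le2\eta .
\]
Since $h$ is concave and $h(1)=0$, this gives
\begin{equation}\label{eq:hlow}
h(\tau)\ge-2\eta\qquad\text{for }-\eta\le\tau\le1 .
\end{equation}
Now suppose that $g\ge-\eta$ and $g+b\le1-\eta$. In Case~1, \eqref{eq:hlow} gives $F\ge-2\eta$. In Case~3, $F\ge0$. In Case~2, for fixed $\tau$ the function is affine in $s$ and is nonnegative at $s=0$ and $s=m/2$, so $F\ge0$.

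For the derivatives, \eqref{eq:h} gives $h'\ge-1/(c-1)\ge-1$. So both partial derivatives are at least $-1$ in Case~1. By \eqref{eq:grad2}, they are at least $-3$ in Case~2. By \eqref{eq:grad3}, they are at least $-q(1-\eta)\ge-1/\eta$ in Case~3. Since $1/\eta\ge4$, the bound $-1/\eta$ holds in all cases.
\end{proof}

\end{document}
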